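# Clock Resolution Replaces Depth: The Exact Power of One-Hop Temporal Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal graph neural tangent kernel aggregates one hop of time encodings and passes no further messages. We determine what such features reveal about the graphon behind an unattributed Poisson event stream. The answer depends on the number $n$ of nodes and the number $K$ of time slots that the clock resolves. The density of a temporal tree with $k$ internal edges can be estimated if and only if $K\gg n^{1-1/k}$, and that of a motif with a cycle if and only if $K\gg n$. Consequently, for $n^{1-o(1)}\le K\ll n$, one-hop features have **exactly** the graphon-level power of temporal message passing of arbitrary depth. For $K\gg n$ they determine the entire graphon. All our estimators run in polynomial time. The lower bounds hold for every readout and rest on a comparison theorem: however many events a slot contains, its degree sequence is no more informative than a bounded expected number of random edges.

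## 1 Introduction

Temporal graph networks usually stack message-passing layers or maintain node memories. GraphMixer [11] showed that one hop with a fixed time encoding is often competitive. Tieu et al. [27] turned this design into a kernel, Temp-G³NTK, and studied its graphon limit. They asked whether so simple a kernel can match, or even exceed, the representation ability of temporal graph neural networks. A convergence theorem does not settle this, because it does not say how much of the graphon survives.

At first sight very little survives, since without attributes the feature of a node depends only on its own timestamps. However, each event stamps both of its endpoints. The activities of neighbors are therefore correlated, and a finer clock exposes more of this correlation. So we ask: *how fine must the clock be for one hop to replace message passing, and when does one hop do better?*

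**First**, we construct one-hop estimators of temporal motif densities, and from them the *co-activity kernel*. **Second**, we prove that a time slot is worth at most a constant number of sampled edges. This holds for every prior and every number of events, provided that the intensities are comparable and the expected degrees are given. It is the main technical result. **Third**, we obtain matching thresholds for every motif and every pair of positive graphons, and with them the following classification.

| Number of slots | What one-hop features can estimate |
|---|---|
| $n^{1-1/k}\ll K\lesssim n^{1-1/(k+1)}$ | among motif densities, exactly the trees with at most $k$ internal edges |
| $n^{1-o(1)}\le K\ll n$ | among continuous functionals, exactly the message-passing ones |
| $K\gg n$ | every continuous functional |

## 2 Temporal Graph Modeling

Fix $M\ge2$. Let $\mathcal F_M$ be the compact convex set of differentiable functions $h:[0,1]\to[0,M]$ with $h$ and $h'$ both $M$-Lipschitz. A *temporal graphon* is a symmetric Borel map $W:[0,1]^2\to\mathcal F_M$, written $W(x,y,t)$. These maps form the class $\mathcal W_M$. We call $W$ *positive* if $\inf W>0$. Its snapshot at time $\tau$ is $W^{(\tau)}(x,y)=\int_0^\tau W(x,y,t)\,dt$.

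A *motif* $F$ is a finite connected simple graph with at least one edge and a time $\tau_e\in(0,1]$ on each edge. Its density is
$$\mathsf t(F,W)=\int\prod_{e=ab\in E(F)}W^{(\tau_e)}(x_a,x_b)\,dx .$$
An edge of a tree is *internal* if neither endpoint is a leaf, and *pendant* otherwise. The *order* $k(F)$ is the number of internal edges if $F$ is a tree, and $\infty$ if $F$ has a cycle. Put
$$K_0=1,\qquad K_k=n^{1-1/k}\quad(1\le k<\infty),\qquad K_\infty=n .$$

**Events.** Let $w=(w_{uv})_{u,v\in[n]}$ be a symmetric array of nonnegative functions on $[0,1]$. Each ordered pair $(u,v)$, including $u=v$, generates an independent Poisson process of undirected events with rate $\frac D{2n}w_{uv}(t)$. Thus $D$ is the scale of the degrees. The clock divides $[0,1]$ into $K$ equal slots. The *activity matrix* $X$ has as entry $X_{uj}$ the number of events at node $u$ in slot $j$, with loops counted twice. We write $X_j$ for column $j$.

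All limits are taken as $n\to\infty$, under the assumptions
$$D\to\infty,\qquad nD=o(K^5).\tag{1}$$
For $1\ll D\le n$, they hold whenever $K\gg n^{2/5}$, which is below the first nontrivial threshold $K_2$.

**Sampling.** View $w$ as a step graphon. A *scheme* for $W$ is a sequence of possibly random arrays such that

- all entries lie in $\mathcal F_{7M}$ with probability tending to one, and
- $\mathsf t(F,w)\to\mathsf t(F,W)$ in probability for every motif $F$.

One example is $w_{uv}=W(x_u,x_v,\cdot)$ with independent uniform $x_u$.

For positive $W$ we also use the *calibrated sample*, which gives each node exactly its nominal expected activity. With the same $x_u$, put
$$d_u(t)=\int_0^1W(x_u,y,t)\,dy,\qquad \varepsilon_u(t)=\frac1n\sum_vW(x_u,x_v,t)-d_u(t),$$
$$w_{uv}(t)=W(x_u,x_v,t)-\varepsilon_u(t)-\varepsilon_v(t)+\bar\varepsilon(t),$$
where a bar denotes the average over nodes. On the *exceptional event* $\max_{u,t}|\varepsilon_u(t)|>\frac16\inf W$, use $w_{uv}=d_ud_v/\bar d$ instead. In both cases $\frac1n\sum_vw_{uv}=d_u$. Hoeffding's inequality on a finite net of times gives $\max|\varepsilon_u(t)|\to0$ in probability, so this is a scheme.

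## 3 Preliminaries of the Co-Activity Kernel

### 3.1 One-Hop Temporal Representations

Without attributes, Temp-G³NTK represents node $u$ at time $t$ by the sum or average of the encodings $\cos((t-\bar t)\mathbf w)$ over its recorded event times $\bar t\le t$ [27, Eq. 1]. This is a function of row $u$ of $X$, as is any other encoding of those times. We therefore call any function of $X$ a *one-hop statistic*. This covers all encoders, poolings and readouts.

A functional $\Phi:\mathcal W_M\to\mathbb R$ is *estimable* if some sequence of one-hop statistics converges in probability to $\Phi(W)$ for every $W$ and every scheme for $W$. It is *continuous* if $\Phi(W_i)\to\Phi(W)$ whenever all motif densities of $W_i$ converge to those of $W$.

### 3.2 Temporal Message Passing

On a graphon, a temporal message-passing network starts from $h^0=1$ and computes
$$h^{l+1}(x,t)=\phi_l\Big(h^l(x,t),\,t,\int_0^t\!\!\int_0^1W(x,y,s)\,\psi_l\big(h^l(x,t),h^l(y,s),h^l(y,t),t,s\big)\,dy\,ds\Big).$$
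After finitely many layers it outputs $\phi_{\rm out}\big(\int h^l(x,1)\,dx\big)$. All maps are continuous and finite-dimensional. This includes the local and global mechanisms studied in [29]. A *message-passing functional* is a uniform limit on $\mathcal W_M$ of such outputs.

The following temporal form of a known static result [6, 14] is proved in Appendix D.

**Proposition 3.1.** *A functional is message-passing if and only if it is continuous and takes equal values on graphons with equal tree densities.*

## 4 Proposed Co-Activity Kernel

To remove the mean activity, group the slots into triples and put
$$Z_i=X_{3i-2}-2X_{3i-1}+X_{3i}.$$
Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero.

**Trees.** Let $T$ be a tree motif with $q$ edges. Give each edge $e$ its own residue class modulo $q$, and let $I_e$ consist of the $i\ge1$ in that class with $3i\le\tau_eK$. Define
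$$S^e=\frac{nq}{2D}\sum_{i\in I_e}\operatorname{off}(Z_iZ_i^\top),\qquad \hat d^{\,e}=\frac{3q}D\sum_{i\in I_e}X_{3i}.$$
Let $V^\circ$ be the set of non-leaves of $T$, or one endpoint if $T$ is a single edge. The estimator is
$$\hat{\mathsf t}(T)=n^{-|V^\circ|}\sum_{\sigma:V^\circ\to[n]}\ \prod_{e=ab\text{ internal}}S^e_{\sigma(a)\sigma(b)}\prod_{e\text{ pendant at }a\in V^\circ}\hat d^{\,e}_{\sigma(a)}.\tag{2}$$
It is a symmetric polynomial in the rows of $X$, and hence a polynomial readout of sum-pooled one-hop features.

**The kernel.** List the tree motifs with rational times as $T_1,T_2,\dots$. For a temporal graph $G$, let $\varphi_i(G)$ be $\hat{\mathsf t}(T_i)/M^{|E(T_i)|}$ clipped to $[0,1]$. The co-activity kernel is
$$\Theta(G,G')=\exp\Big(-\sum_i2^{-i}\big(\varphi_i(G)-\varphi_i(G')\big)^2\Big).$$
Define $\Theta_\infty(W,W')$ in the same way from the true densities.

**Whole snapshots.** Put $m=nD/K$ and $\Gamma=\min(K/n,D)^{1/4}$. Let $r_i$ be the number of events in triple $i$, which can be read from $X$. Define
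$$\tilde S^{(\tau)}=\frac n{2D}\sum_{3i\le\tau K}\mathbf 1\{r_i\le\Gamma(m+1)\}\operatorname{off}(Z_iZ_i^\top).$$
The cut norm is $\|B\|_\square=n^{-2}\max_{U,V\subseteq[n]}|\mathbf 1_U^\top B\mathbf 1_V|$. By Grothendieck's inequality, its semidefinite relaxation lies between $\|B\|_\square$ and $8\|B\|_\square$ [2]. Let $\hat w^{(\tau)}$ be a symmetric matrix with entries in $[0,7M]$ that minimizes the relaxed distance to $\tilde S^{(\tau)}$, up to error $1/n$. Finding it is a semidefinite program.

## 5 Theoretical Analysis

### 5.1 Error Bounds

**Theorem 5.1.** *The following hold uniformly over arrays $w$ with entries in $\mathcal F_{7M}$.*

*(a) For a tree $T$ of order $k$ and all large $n$,*
$$\mathbb E\big(\hat{\mathsf t}(T)-\mathsf t(T,w)\big)^2\le C_{T,M}\Big[\frac1n\Big(1+\frac nK\Big)^k+\Big(\frac1K+\frac{nD}{K^5}\Big)^2\Big].$$

*(b) If $K/n\to\infty$, then $\|\hat w^{(\tau)}-w^{(\tau)}\|_\square\to0$ in probability for every $\tau$.*

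The full proof is in Appendix A.

### 5.2 Information Bound for a Slot

Let $\pi$ be a positive probability vector on $[n]$, and let $L\ge2$. Let $\mathcal A(\pi,L)$ be the set of symmetric $A:[n]^2\to[1/L,L]$ with $\sum_vA(u,v)\pi_v=1$ for all $u$. An *$A$-edge* is a random pair with law $A(u,v)\pi_u\pi_v$. We compare two observations.

- An *$m$-slot* of $A$ reveals the degree vector of a Poisson$(m)$ number of independent $A$-edges.
- An *$\ell$-probe* of $A$ reveals $\ell$ independent batches of independent $A$-edges. Each batch has a random size $\nu$ with $\mathbb P(\nu\ge N)=N^{-3/2}$ for integers $N\ge1$.

A probe contains fewer than $3\ell$ edges on average.

**Theorem 5.2.** *For every $L$ there is an $\ell=\ell(L)$ with the following property. Take any $n$, $K$, $\pi_1,\dots,\pi_K$ and $m_1,\dots,m_K>0$. Take any joint law of a bounded real variable $U$ and matrices $A_j\in\mathcal A(\pi_j,L)$. Given these, independently draw an $m_j$-slot $Y_j$ and an $\ell$-probe $\tilde Y_j$ of each $A_j$. Then*
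$$\mathbb E\operatorname{Var}(U\mid Y_1,\dots,Y_K)\ \ge\ \mathbb E\operatorname{Var}(U\mid\tilde Y_1,\dots,\tilde Y_K).$$

In brief, the mean of any statistic of a slot is an analytic function of $A$, with derivative bounds that do not involve $n$ or $m$. We use these bounds to build a statistic of a probe with the same mean and no larger variance. The full proof is in Appendix B.

### 5.3 Resolution Thresholds

Among $K$ random edges on $n$ nodes, trees with $k$ edges first appear at $K\asymp K_k$, and cycles at $K\asymp n$ [13]. Theorem 5.2 transfers these thresholds to the activity matrix, even when every slot contains very many events. Pendant edges cost nothing because degrees are visible.

**Theorem 5.3 (Pairs).** *Let $W,W'\in\mathcal W_M$ be positive and differ in some motif density. Let $k\le\infty$ be the least order of such a motif. The activity matrices of their calibrated samples satisfy*
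$$\operatorname{TV}(X_W,X_{W'})\longrightarrow\begin{cases}1&\text{if }K/K_k\to\infty,\\0&\text{if }K/K_k\to0.\end{cases}$$

**Theorem 5.4 (Motifs).** *For every motif $F$, the density $\mathsf t(F,\cdot)$ is estimable if and only if $K/K_{k(F)}\to\infty$.*

**Theorem 5.5 (Expressive power).**

*(a) Every message-passing functional is estimable if and only if $K\ge n^{1-o(1)}$.*

*(b) If $K=o(n)$, every estimable continuous functional is message-passing.*

*(c) Every continuous functional is estimable if and only if $K/n\to\infty$.*

The proofs are in Appendices C and D. Three remarks fix the scope of these results.

1. The comparison is with the graphon values of fixed networks, whereas our readouts depend on $n$ and $K$. So (c) does not conflict with Weisfeiler–Leman bounds on finite graphs.
2. The lower bounds apply to Temp-G³NTK. We do not claim that its particular encoding and pooling attain the upper bounds.
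3. Calibration removes sampling errors in the expected degrees, which are a possible source of information unrelated to the clock. The upper bounds do not need it. The lower bound in Theorem 5.3 is not claimed without it.

### 5.4 Kernel Properties, Convergence and Time Complexity

**Corollary 5.6.** *The kernel $\Theta$ is symmetric and positive semi-definite. If $K\ge n^{1-o(1)}$ and $G,G'$ follow schemes for $W,W'$, then $\Theta(G,G')\to\Theta_\infty(W,W')$ in probability. The uniform closure of the reproducing kernel Hilbert space of $\Theta_\infty$ is exactly the set of message-passing functionals.*

Expression (2) can be evaluated from the leaves inward, with one matrix–vector product per internal edge and without forming $S^e$. This costs $O(nK+nq)$, which is linear in the size of $X$. Keeping $O(\log(1/\epsilon))$ trees evaluates $\Theta$ to accuracy $\epsilon$.

## 6 Related Work

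**Temporal Graph Learning.** Graphon limits of tangent kernels appear in [17] and, for temporal graphs, in [27]. Temporal message passing is analyzed through Weisfeiler–Leman tests in [24, 26, 29]. Those results concern exact distinguishability of finite graphs, rather than statistical thresholds in the clock resolution.

**Graphons and Tree Densities.** Tree densities characterize message passing on static graphons [6, 14]. They also govern very sparse random graphs [7] and limit tree-based two-sample tests [12]. Our hard pairs use the Cai–Fürer–Immerman construction [8], with the homomorphism counting argument of Roberson [23].

**Networks from Node Signals.** Inferring traffic from second moments of Poisson counts goes back to Vardi [28]. Communities are recovered from covariances of node time series in [20, 25], and a dynamic network is inferred from its marginals and its known aggregate in [9]. The scale $K\asymp n$ is familiar from spiked covariance models [4]. The closest precedent for (2) is due to Kong and Valiant [16], who estimate path-shaped covariance functionals from a sublinear number of samples. Our contribution is the classification for all motifs and all positive pairs, with matching lower bounds for the exact count data.

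**Comparison of Channels.** Theorem 5.2 is a comparison of the "less noisy" type [19]. Its last step is the replacement argument used in information percolation [1, 21]. Orthogonal expansions for shuffled pairs appear in the broken sample problem [3, 15]. We also borrow polynomial approximation by analytic continuation [5] and unbiased random truncation [22].

## 7 Conclusion

In the Poisson graphon model, clock resolution determines the power of one-hop temporal features. They acquire trees one internal edge at a time, coincide with message passing just below $n$ slots, and determine the graphon above $n$ slots. Attributes, self-exciting events and the constants at the thresholds are not treated here.

## A Error Bounds

### A.1 Preliminaries

Constants depend only on $M$ and the tree. By (1), we may assume $D\ge1$ and $nD\le K^5$.

Put $b_{uv}=e_u+e_v$, $\delta_i=\mathbb EZ_i$ and $\Sigma_i=\operatorname{Cov}Z_i$. Then $Z_i-\delta_i=\sum_{u,v}\zeta_{uv}b_{uv}$, where the $\zeta_{uv}$ are independent and centered, with second and fourth cumulants at most $CD/(nK)$. Smoothness in time and a row-sum bound give
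$$\|\delta_i\|_\infty\le\frac{CD}{K^3},\qquad\|\Sigma_i\|_{\rm op}\le\frac{CD}K,\qquad(\Sigma_i)_{uv}=\frac{6D}{nK}\big(w_{uv}(3i/K)+O(1/K)\big)\quad(u\ne v).\tag{3}$$
In particular $\|\delta_i\|_2^2\le CD/K$. Likewise $\|\operatorname{Cov}X_j\|_{\rm op}\le CD/K$.

### A.2 Detailed Proofs

*Proof of Theorem 5.1(a).* By (3) and Riemann summation, for $u\neq v$,
$$\mathbb ES^e_{uv}=w^{(\tau_e)}_{uv}+O\Big(\frac1K+\frac{nD}{K^5}\Big),\qquad\mathbb E\hat d^{\,e}_u=\frac1n\sum_{v'}w^{(\tau_e)}_{uv'}+O\Big(\frac1K\Big).\tag{4}$$
Different edges use disjoint slots, so their factors in (2) are independent. The bias is therefore $O(1/n+1/K+nD/K^5)$, where the first term accounts for the diagonals.

For symmetric $H$ with zero diagonal, the quadratic form $(Z_i-\delta_i)^\top H(Z_i-\delta_i)$ has variance
$$2\operatorname{tr}(H\Sigma_iH\Sigma_i)+4\sum_{u,v}\kappa_4(\zeta_{uv})H_{uv}^2,$$
where $\kappa_4$ is the fourth cumulant. The linear term $2\delta_i^\top H(Z_i-\delta_i)$ has variance $4\delta_i^\top H\Sigma_iH\delta_i$. Hence
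$$\operatorname{Var}(Z_i^\top HZ_i)\le C\Big(\frac{D^2}{K^2}+\frac D{nK}\Big)\|H\|_F^2 .$$
Summing over $i$, the covariance operator of $S^e$ has norm at most $C(n^2/K+n)$. That of $\hat d^{\,e}$ has norm at most $C$.

Split each factor of (2) into its mean and its centered part. Consider a term in which a nonempty set of edges is centered. Suppose $j\le k$ of these edges are internal, and that the set touches $v$ vertices of $V^\circ$. Since $T$ is a tree, $v\ge j+1$.

This term pairs the tensor product of the centered factors with a deterministic array. The array has at most $n^v$ nonzero entries, each $O(n^{-v})$. Covariance operators of independent centered factors tensorize, so the second moment of the term is at most
$$Cn^{-v}(n^2/K+n)^j\le Cn^{-1}(1+n/K)^k .$$
There are fewer than $2^q$ such terms. ∎

*Proof of Theorem 5.1(b).* Here $\Gamma\to\infty$. Fix disjoint $U,V\subseteq[n]$. Put $a_i=\langle Z_i,\mathbf 1_U\rangle\langle Z_i,\mathbf 1_V\rangle$ and $\tilde a_i=a_i\mathbf 1\{r_i\le\Gamma(m+1)\}$, so that
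$$n^{-2}\mathbf 1_U^\top\tilde S^{(\tau)}\mathbf 1_V=\frac1{2Km}\sum_i\tilde a_i .$$
The variable $\langle Z_i,\mathbf 1_U\rangle$ combines independent Poisson variables of total mean $O(m)$ with coefficients in $[-4,4]$. Its mean is $O(m/K^2)=O(\sqrt m)$. Thus
$$|\langle Z_i,\mathbf 1_U\rangle|\le4r_i,\qquad\mathbb P\big(|\langle Z_i,\mathbf 1_U\rangle|>x\big)\le Ce^{-cx^2/(m+x)},$$
and the same holds for $V$. There are two cases.

- If $m\ge1$, then $\mathbb Ea_i^2\le Cm^2$ and $\mathbb P(r_i>\Gamma m)\le C/\Gamma$. Hence $\mathbb E|a_i-\tilde a_i|\le Cm/\sqrt\Gamma$. After truncation both factors are at most $8\Gamma m$ in absolute value, so $\mathbb P(|\tilde a_i|>x)\le Ce^{-cx/(\Gamma m)}$.
- If $m<1$, then $\mathbb E|a_i-\tilde a_i|\le16\,\mathbb Er_i^3/\Gamma\le Cm/\Gamma$. Also $|\tilde a_i|\le64\Gamma^2$ and $\mathbb E\tilde a_i^2\le Cm$.

In both cases, Bernstein's inequality gives, for $0<\epsilon\le1$,
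$$\mathbb P\Big(\Big|\sum_i(\tilde a_i-\mathbb E\tilde a_i)\Big|>\epsilon Km\Big)\le2e^{-c\epsilon^2\min(K,nD)/\Gamma^2}=2e^{-c\epsilon^2n\Gamma^2}.$$
Take a union bound over the $3^n$ disjoint pairs, and apply (4) with $q=1$. For a matrix with zero diagonal, a random bipartition shows that disjoint pairs control the cut norm up to a factor $4$. The diagonal of $w^{(\tau)}$ contributes $O(1/n)$. Hence $\|\tilde S^{(\tau)}-w^{(\tau)}\|_\square\to0$ in probability. Since $w^{(\tau)}$ is feasible for the semidefinite program, the same holds for $\hat w^{(\tau)}$. ∎

## B Information Bound for a Slot

### B.1 Preliminaries

**In this appendix all constants depend only on $L$.** Fix $\pi$ and $m$, and write $\mathcal A=\mathcal A(\pi,L)$. This set is convex and contains the constant matrix $1$. Let $P_A$ be the law of an $m$-slot of $A$. All these laws have the same support, namely the nonnegative integer vectors with even sum.

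Let $\mathcal H\subset L^2(\pi\otimes\pi)$ consist of the symmetric $H$ with $\sum_vH(u,v)\pi_v=0$ for all $u$. Then $\mathcal A\subset1+\mathcal H$, and $\mathcal A$ has diameter at most $L$. For an analytic function $p$ on $1+\mathcal H$, define symmetric tensors $p_j(A)\in\mathcal H^{\otimes j}$ by
$$p(A+H)=\sum_j\langle p_j(A),H^{\otimes j}\rangle .$$
Tensors carry the Hilbert–Schmidt norm.

For a bounded function $f$ of a slot, put $g(A)=\mathbb E_Af$ and $\|f\|_A^2=\mathbb E_Af^2$. The Poisson series shows that $g$ extends to an entire function.

**Lemma B.1.** *For $A\in\mathcal A$ and $j\ge0$, we have $\|g_j(A)\|\le L^j\|f\|_A$.*

*Proof.* Write $A+H=(A-\frac1L)+\frac1L(1+LH)$. Take the following objects independently:

- the degree vector $Y'$ of Poisson edges with intensity $m(A(u,v)-\frac1L)\pi_u\pi_v$;
- a Poisson$(m/L)$ variable $r$;
- independent nodes $\xi_1,\xi_2,\dots$ with law $\pi$.

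Then $Y=Y'+\sum_{a\le2r}e_{\xi_a}$ has law $P_A$. For small $H$, Poisson superposition gives
$$g(A+H)=\mathbb E\Big[f(Y)\prod_{i\le r}\big(1+LH(\xi_{2i-1},\xi_{2i})\big)\Big].$$
View $B\in\mathcal H^{\otimes j}$ as a function of $2j$ nodes, and let $B^{\rm sym}$ be its symmetrization. Since $Y$ is symmetric in $\xi_1,\dots,\xi_{2r}$,
$$\langle g_j(A),B\rangle=L^j\,\mathbb E[f(Y)q_B],\qquad q_B=\frac{\binom rj}{\binom{2r}{2j}}\sum_{I\subseteq[2r],\,|I|=2j}B^{\rm sym}(\xi_I),\tag{5}$$
with $q_B=0$ if $r<j$. The function $B^{\rm sym}$ has mean zero in each variable, so the summands are orthogonal. Since $\binom rj^2\le\binom{2r}{2j}$, we get $\mathbb Eq_B^2\le\|B\|^2$. Apply Cauchy–Schwarz. ∎

**Lemma B.2.** *There are $\theta,c>0$ such that $P_{A'}(E)\le4P_A(E)^\theta$ and $\operatorname{TV}(P_A,P_{A'})\le1-c$ for all $A,A'\in\mathcal A$ and all events $E$.*

*Proof.* If $\|A-A'\|\le1/(2L)$, then Lemma B.1 with $f=\mathbf 1_E$ gives $P_{A'}(E)\le2P_A(E)^{1/2}$. Iterate this $\lceil2L^2\rceil$ times along a segment to get the first claim. For the second, note that either $P_A(E)\ge8^{-1/\theta}$ or $P_{A'}(E)\le1/2$. ∎

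A *move* transfers one unit of a degree vector from one node to another. Let $E^+$ be the set of vectors within two moves of $E$.

**Lemma B.3.** *If $f$ vanishes outside $E$, then $\|g_1(A)\|\le C\,P_A(E^+)^{1/4}\|f\|_A$.*

*Proof.* By (5), it suffices to show that $\mathbb E[\mathbf 1_Eq_H^2]\le CP_A(E^+)^{1/2}$ when $\|H\|=1$. Condition on $Y'$ and on $r\ge1$. Then $q_H=\frac1{2r-1}\sum_{a<b}H_{ab}$, where $H_{ab}=H(\xi_a,\xi_b)$.

Let $\alpha$ be the conditional probability of $E^+$. Fixing the values of at most two of the $\xi_a$ leaves $E$ with probability at most $\alpha$, because resampling them takes at most two moves.

Write $(\sum_{a<b}H_{ab})^2=Q_2+Q_1+Q_0$, according to the number of indices shared by the two factors.

- Conditioning on $\xi_a,\xi_b$ in each term gives $\mathbb E[\mathbf 1_EQ_2]\le\binom{2r}2\alpha$.
- We have $Q_1=\sum_a\sum_{b,c}H_{ab}H_{ac}$ over distinct $a,b,c$. Given $\xi_a=u$, the inner sum has second moment at most $8r^2h(u)^2$, where $h(u)=\sum_vH(u,v)^2\pi_v$. Since $\sum_uh(u)\pi_u=1$, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_EQ_1]\le Cr^2\sqrt\alpha$.
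- Terms of $Q_0$ on different sets of four indices are orthogonal. So $\mathbb EQ_0^2\le36\binom{2r}4$, and $\mathbb E[\mathbf 1_EQ_0]\le Cr^2\sqrt\alpha$.

Divide by $(2r-1)^2$ and average, using Jensen's inequality. ∎

Put $A_z=1+z(A-1)$.

**Lemma B.4.** *There are $\beta>0$ and a finite set $\mathcal Z\subset[0,1]$, depending only on $L$, with the following property. For every bounded $f$ and every $J$, some real polynomial $p^J$ of degree at most $J$ satisfies*
$$\|p^J_j(A)-g_j(A)\|\le C^{j+1}e^{-\beta J}\max_{z\in\mathcal Z}\|f\|_{A_z}\qquad(A\in\mathcal A,\ j\ge0).$$

*Proof.* For complex $H$ with $\|H\|\le1/(2L)$, Lemma B.1 gives
$$\|g_j(A+H)\|\le\sum_i\binom{i+j}jL^{i+j}\|H\|^i\|f\|_A\le2(2L)^j\|f\|_A .$$
Put $\delta=1/(4L^2)$. Let $\mathcal Z$ be a finite $\delta$-net of $[0,1]$, and let $\Omega$ be the open complex $\delta$-neighborhood of $[0,1]$. Applying the last bound at the points of the net gives
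$$\|g_j(A_z)\|\le2(2L)^j\max_{z'\in\mathcal Z}\|f\|_{A_{z'}}\qquad(z\in\Omega).$$

Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ is real on the real axis, and $\psi(e^{-\beta})=1$ for some $\beta>0$. Let $p^J(A)$ be the order-$J$ Taylor polynomial at $0$ of $\omega\mapsto g(A_{\psi(\omega)})$, evaluated at $e^{-\beta}$. Because $\psi(0)=0$, it has degree at most $J$ in $A$.

The tensor $p^J_j(A)$ is obtained in the same way from $\omega\mapsto\psi(\omega)^jg_j(A_{\psi(\omega)})$. This function equals $g_j(A)$ at $e^{-\beta}$, and its norm on the disc is at most $2(4L)^j\max_{z\in\mathcal Z}\|f\|_{A_z}$. Cauchy's estimates bound the tail of its Taylor series as claimed. ∎

**Lemma B.5.** *If a polynomial $p$ has degree at most $J\le N$, there is a statistic $\hat p$ of $N$ independent $A$-edges such that, for all $A\in\mathcal A$,*
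$$\mathbb E_A\hat p=p(A),\qquad\mathbb E_A\hat p^{\,2}\le p(A)^2+\sum_{j=1}^J\Big(\frac{Lj}N\Big)^j\|p_j(A)\|^2 .$$

*Proof.* Let $\chi_i\in\mathcal H$ represent evaluation at the $i$th edge. Then $\mathbb E_A\chi_i=A-1$. The covariance operator of $\eta_i=\chi_i-(A-1)$ has norm at most $L$. Define
$$\hat p=\sum_{j\le J}\binom Nj^{-1}\sum_{|I|=j}\Big\langle p_j(1),\bigotimes_{i\in I}\chi_i\Big\rangle=\sum_{j\le J}\binom Nj^{-1}\sum_{|I|=j}\Big\langle p_j(A),\bigotimes_{i\in I}\eta_i\Big\rangle .$$
The second form follows by expanding and using $\binom{N-i}{j-i}/\binom Nj=\binom ji/\binom Ni$. Its terms are orthogonal. Each inner product has second moment at most $L^j\|p_j(A)\|^2$, and $\binom Nj\ge(N/j)^j$. ∎

### B.2 Detailed Proofs

**Proposition B.6.** *There is an $\ell=\ell(L)$ with the following property. Let $A$ have any prior $\mu$ on $\mathcal A$, let $Y$ be its slot, and let $f$ be bounded. Then some statistic $\tilde f$ of an $\ell$-probe satisfies $\mathbb E[\tilde f\mid A]=g(A)$ almost surely and $\operatorname{Var}\tilde f\le\operatorname{Var}f(Y)$.*

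*Proof.* We may assume that $f(Y)$ has mean zero and variance one. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm of a tensor-valued function of $A$.

*Step 1: splitting by rarity.* Lemma B.4 involves the laws $P_{A_z}$, which may charge outcomes that are rare under the prior. To control this, put
$$\bar P=\mathbb E_\mu P_A,\qquad P^*=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathbb E_\mu P_{A_z},\qquad\rho=P^*/\bar P .$$
Let $E_0=\{\rho<e\}$ and $E_s=\{e^s\le\rho<e^{s+1}\}$ for $s\ge1$.

The ratio $P_A(y)/P_1(y)$ is the average of $\prod A(u,v)$ over the perfect matchings of the half-edges of $y$. A move changes one factor of each product, by a ratio in $[L^{-2},L^2]$. It therefore changes $\rho$ by a ratio in $[L^{-4},L^4]$.

Markov's inequality now gives $\bar P(E_s^+)\le L^8e^{-s}$. Some $P_A$ satisfies the same bound. By Lemma B.2,
$$P_A(E_s^+)\le Ce^{-\theta s}\qquad\text{for every }A\in\mathcal A .$$

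Let $g^s(A)=\mathbb E_A[f\mathbf 1_{E_s}]$, and let $p^{s,J}$ be its polynomials from Lemma B.4. By the definition of $E_s$,
$$\mathbb E_\mu\max_{z\in\mathcal Z}\|f\mathbf 1_{E_s}\|_{A_z}^2\le|\mathcal Z|\,\mathbb E_{P^*}[f^2\mathbf 1_{E_s}]\le|\mathcal Z|e^{s+1}.$$
Put $J_s=\lceil(s+1)/\beta\rceil$. Cauchy–Schwarz and Lemmas B.1, B.3 and B.4 give
$$\|g^s_0\|_\mu+\|g^s_1\|_\mu\le Ce^{-cs},\qquad\|g^s_j\|_\mu\le L^j,\qquad\|p^{s,J}_j-g^s_j\|_\mu\le C^{j+1}e^{-\beta J/2}\quad(J\ge J_s).\tag{6}$$

*Step 2: estimating polynomial pieces.* On $\mathcal A$ we have
$$g=\sum_{s\ge0}\Big(p^{s,J_s}+\sum_{J>J_s}\big(p^{s,J}-p^{s,J-1}\big)\Big).\tag{7}$$
Let $C_1$ be a sufficiently large integer.

Estimate $p^{s,J_s}$ by Lemma B.5 from $N_s=C_1(s+1)^8$ edges. By (6), the second moment under the prior is at most
$$Ce^{-cs}+C\sum_{j=2}^{J_s}(Cj/N_s)^j=O(N_s^{-2}),$$
provided that $C_1$ makes $CJ_s/N_s\le1/2$. The gain for $j=1$ from Lemma B.3 is essential here.

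Estimate $p^{s,J}-p^{s,J-1}$ from $C_1J$ edges. By (6), the second moment is $O(e^{-\beta J})$.

*Step 3: using one batch.* Regard a batch as the first $\nu$ terms of an infinite sequence of independent $A$-edges. If a piece of (7) uses $N$ edges, multiply its estimator by $N^{3/2}\mathbf 1\{\nu\ge N\}$. This makes it a function of the batch, preserves its conditional mean, and multiplies its $L^2$ norm by $N^{3/4}$. The sum $\hat f$ of these statistics converges absolutely in $L^2$, since
$$\sum_sN_s^{-1/4}+\sum_s\sum_{J>J_s}J^{3/4}e^{-\beta J/2}\le C .$$
Thus $\mathbb E[\hat f\mid A]=g(A)$ and $\mathbb E\hat f^2\le C$.

*Step 4: averaging.* By Lemma B.2, the measure $\min(P_A,P_{A'})$ has mass at least $c$. Integrating $(g(A)-g(A'))^2\le2(f-g(A))^2+2(f-g(A'))^2$ against it gives
$$c\,(g(A)-g(A'))^2\le2\operatorname{Var}_Af+2\operatorname{Var}_{A'}f .$$
Hence $\operatorname{Var}_\mu g\le(2/c)\,\mathbb E_\mu\operatorname{Var}_Af$. Since $\operatorname{Var}_\mu g+\mathbb E_\mu\operatorname{Var}_Af=1$, we get $\operatorname{Var}_\mu g\le1-c'$ for a constant $c'>0$.

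Let $\tilde f$ be the average of $\hat f$ over $\ell$ batches. Then $\operatorname{Var}\tilde f\le1-c'+C/\ell$, which is at most $1$ for large $\ell$. ∎

*Proof of Theorem 5.2.* Replace the slots by probes one at a time. At step $j$, condition on the other $K-1$ observations, and let $\mu$ be the conditional law of $A_j$. Apply Proposition B.6 to $f(Y_j)=\mathbb E[U\mid Y_j]$. Given $A_j$, both observations are independent of $U$. Hence
$$\operatorname{Var}f=\operatorname{Cov}(U,g(A_j))=\operatorname{Cov}(U,\tilde f)\le\big(\operatorname{Var}\mathbb E[U\mid\tilde Y_j]\big)^{1/2}(\operatorname{Var}f)^{1/2}.$$
So $\operatorname{Var}\mathbb E[U\mid Y_j]\le\operatorname{Var}\mathbb E[U\mid\tilde Y_j]$. No replacement increases the expected conditional variance of $U$. ∎

## C Resolution Thresholds

### C.1 Preliminaries

The *profile* of $x$ is the function $d_W(x)=\int W(x,y,\cdot)\,dy\in\mathcal F_M$. For a tree motif $T$, let $\mu_{T,W}$ be the image of the measure $\prod_{ab\in E(T)}W^{(\tau_{ab})}(x_a,x_b)\,dx$ under $x\mapsto(d_W(x_a))_{a\in V(T)}$. Here we also allow $T$ to be a single vertex.

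**Lemma C.1.** *If $W$ and $W'$ agree on all trees of order less than $k$, then $\mu_{T,W}=\mu_{T,W'}$ whenever $T$ has fewer than $k$ edges.*

*Proof.* Consider monomials in the functions $(h_a)_a\mapsto\int_0^\tau h_b(t)\,dt$ on $\mathcal F_M^{V(T)}$. The integral of such a monomial is the density of $T$ with pendant edges attached. The enlarged tree has order at most $|E(T)|<k$, so the two integrals agree. By Stone–Weierstrass, these monomials determine a finite measure. ∎

**Lemma C.2.** *Let $F$ have order $k\in[2,\infty]$. For all sufficiently small $\lambda>0$, there are time-independent graphons with values in $[1,1+\lambda]$ that agree on all trees of order less than $k$ and differ on $F$.*

*Proof.* Take as vertices the pairs $(a,s)$, where $a\in V(F)$ and $s$ is an even-weight vector over $\mathbb F_2$ indexed by the edges at $a$. In the graph $B_0$, join $(a,s)$ to $(b,s')$ if $e=ab\in E(F)$ and $s_e+s'_e=0$. Obtain $B_1$ by changing the right side to $1$ on one *twisted* edge.

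Adding the indicator of two incident edges to all vectors over their common vertex moves the twist from one edge to the other. So its location does not matter.

Every homomorphism $H\to B_i$ projects to a homomorphism $H\to F$. The lifts of a given projection are the solutions of an affine system over $\mathbb F_2$, and the system for $B_0$ is the homogeneous version of that for $B_1$. Thus the homomorphism counts agree exactly when every projection lifts to $B_1$.

The identity of $F$ does not lift, since summing its edge equations gives $0=1$. We claim that every projection of a tree $H$ of order less than $k$ does lift.

- Suppose $F$ is a tree. Some internal edge $e$ of $F$ is not the image of an internal edge of $H$. Put the twist on $e$. For each edge of $H$ over $e$, choose a leaf endpoint and give it an even vector with $s_e=1$. This is possible because both ends of $e$ have degree at least two. Give all other vertices the zero vector.
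- Suppose $F$ has a cycle. Put the twist on that cycle. Over each cycle vertex, allow only zero or the indicator of its two cycle edges, and use zero elsewhere. The remaining equations prescribe sums of two bits along the edges of a forest, so they are solvable.

Now use the step graphons $1+\lambda\mathbf 1_{B_0}$ and $1+\lambda\mathbf 1_{B_1}$, and expand their densities in $\lambda$. Passing to a subtree does not increase the order, so the required tree densities agree. For $F$, the difference is a polynomial in $\lambda$ with nonzero leading coefficient. ∎

### C.2 Detailed Proofs

**Proposition C.3.** *Given $M$, $2\le k\le\infty$ and $\eta>0$, there are $\delta>0$ and $n_0$ with the following property. Suppose $W,W'\in\mathcal W_M$ take values in $[a,a+\lambda]\subseteq[1/M,M]$ and agree on all trees of order less than $k$. If $n\ge n_0$ and $\lambda K\le\delta K_k$, then their calibrated samples satisfy $\operatorname{TV}(X_W,X_{W'})\le\eta$ for every $D$.*

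*Proof.* Constants depend only on $M$ and $k$. A superscript $j$ denotes the time average over slot $j$.

*Step 1: from slots to probes.* Let a uniform sign $U$ select $W$ or $W'$, and reveal the profiles $d=(d_u)_u$. Column $j$ of $X$ is an $m_j$-slot of $A_j\in\mathcal A(\pi_j,M^6)$, where
$$m_j=\frac{nD\bar d^j}{2K},\qquad\pi_j(u)=\frac{d^j_u}{n\bar d^j},\qquad A_j(u,v)=\frac{w^j_{uv}\bar d^j}{d^j_ud^j_v}.$$
Both $m_j$ and $\pi_j$ are functions of $d$. Applying Theorem 5.2 conditionally on $d$ gives
$$\operatorname{TV}(X_W,X_{W'})^2\le\mathbb E\big[\mathbb E[U\mid d,X]^2\big]\le\mathbb E\big[\mathbb E[U\mid d,\tilde Y]^2\big]\le\operatorname{TV}\big((d,\tilde Y)_W,(d,\tilde Y)_{W'}\big).\tag{8}$$
The outer inequalities use that the total variation distance for an observation $O$ equals $\mathbb E|\mathbb E[U\mid O]|$.

*Step 2: removing calibration from the probes.* Given the latent positions, a probe edge for slot $j$ has law proportional to $w^j_{uv}$. Replace it by the law proportional to $W^j(x_u,x_v)$.

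The $\chi^2$ divergence between these laws is at most $\frac Cn\sum_u(\varepsilon^j_u)^2$ outside the exceptional event, and at most $C$ on it. We have $\mathbb E(\varepsilon_u^j)^2\le C\lambda^2/n$. By Hoeffding's inequality on a fixed net of times, the exceptional event has probability at most $Cne^{-cn/\lambda^2}\le C\lambda^2/n$.

There are at most $3\ell K$ probe edges on average. By the chain rule and Pinsker's inequality, the replacement costs at most $C\lambda\sqrt{K/n}\le C\sqrt\delta$ in total variation. Make the same replacement for $W'$.

*Step 3: rejection sampling.* Generate the required edges in order from independent uniform proposals $(u,v,\zeta)\in[n]^2\times[0,M]$. When serving slot $j$, accept if $\zeta\le W^j(x_u,x_v)$. Call a proposal *open* if $a<\zeta\le a+\lambda$.

The *transcript* records the batch sizes, the proposed pairs, which proposals are open, and which are accepted. It determines the probes. Call it *good* if the open proposals form a forest, without loops or repeated pairs, whose components have fewer than $k$ edges.

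Given the latent positions, the probability of a transcript is a constant independent of the graphon times
$$\prod_{\text{open, accepted}}\big(W^j(x_u,x_v)-a\big)\prod_{\text{open, rejected}}\big(a+\lambda-W^j(x_u,x_v)\big).$$
Expand this product, using $W^j=K(W^{(j/K)}-W^{((j-1)/K)})$. For a good transcript, each term is a product of snapshots over a forest whose components have fewer than $k$ edges. Apply Lemma C.1 to each component, including isolated vertices. It shows that the joint laws of $d$ and the transcript under $W$ and $W'$ coincide on good transcripts. Their total variation distance is therefore at most the probability of a bad transcript.

*Step 4: counting.* Each proposal is accepted with probability at least $M^{-2}$. For an integer $\gamma\ge1$, more than $\gamma K$ proposals are therefore used with probability at most $C/\gamma$.

Put $z=2\gamma\lambda K/n\le2\gamma\delta$. Consider the open proposals among the first $\gamma K$. The expected number of cycles of length $i\ge1$ is at most $z^i$, where loops and repeated pairs count as cycles. For finite $k$, the expected number of $k$-edge trees is at most $Cnz^k\le C(\gamma\delta)^k$.

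If $\gamma\delta\le1/4$, the right side of (8) is thus at most $C(\sqrt\delta+1/\gamma+\gamma\delta)$. Choose $\gamma$ large and then $\delta$ small. ∎

*Proof of Theorem 5.4.* Suppose $K/K_{k(F)}\to\infty$. If $F$ is a tree, apply Theorem 5.1(a). Otherwise substitute the matrices $\hat w^{(\tau_e)}$ into the formula for the density. The counting lemma [18, Lemma 3.5] bounds the error by $C_{F,M}\sum_e\|\hat w^{(\tau_e)}-w^{(\tau_e)}\|_\square$. This tends to zero by Theorem 5.1(b).

Conversely, suppose $K\le BK_k$ along a subsequence, where $k=k(F)$ and $B$ is a constant. Since (1) forces $K\to\infty$, we have $k\ge2$. Take $\delta$ from Proposition C.3 with $\eta=1/2$, and take the pair from Lemma C.2 with $\lambda\le\min(1,\delta/B)$. The two densities of $F$ differ, while the total variation distance stays at most $1/2$ along the subsequence. No estimator is consistent for both graphons. ∎

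*Proof of Theorem 5.3.* If $K/K_k\to\infty$, estimate a distinguishing motif by Theorem 5.4. If $K/K_k\to0$, then $k\ge2$. Enlarge $M$ so that $W,W'\ge1/M$, and apply Proposition C.3 with $[a,a+\lambda]=[1/M,M]$ and arbitrary $\eta$. ∎

## D Expressive Power and Convergence of the Kernel

### D.1 Preliminaries

Densities are Lipschitz in the edge times, so rational times suffice to define the topology.

We use the following compactness theorem [18, Theorem 2.6]. Consider graphons whose values are probability measures on a compact metric space, and test graphs whose edges carry continuous functions on that space. Every sequence of such graphons has a subsequence along which all densities converge to those of a graphon of the same kind.

Apply this to $\mathcal F_M$ and take barycenters. Barycenters preserve motif densities, because $h\mapsto\int_0^\tau h$ is linear. Hence $\mathcal W_M$, modulo equality of motif densities, is a compact metrizable space. Let $\mathcal T$ be its compact image under $W\mapsto(\mathsf t(T_i,W))_i$.

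### D.2 Detailed Proofs

*Proof of Proposition 3.1.* A continuous surjection between compact Hausdorff spaces is a quotient map. So the second condition says that the functional belongs to $C(\mathcal T)$. By Stone–Weierstrass, this space is the uniform closure of the polynomials in tree densities.

A network approximates finitely many tree densities by computing rooted densities from the leaves inward at $t=1$, with continuous cutoffs in place of $\mathbf 1\{s\le\tau_e\}$. Its output map can then apply any polynomial.

Conversely, let $\mathcal C$ be the closure, uniformly in $(W,x,t)$, of the finite sums $\sum_ia_i(t)r_i(W,x)$. Here each $a_i$ is continuous, and each $r_i$ is $1$ or the density of a tree rooted at $x$. Gluing roots shows that $\mathcal C$ is an algebra. It is therefore closed under continuous maps.

Suppose the coordinates of $h^l$ lie in $\mathcal C$. After polynomial approximation of $\psi_l$, the next aggregation reduces to terms
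$$a(t)\,r(W,x)\int_0^1\Big(\int_0^tb(s)W(x,y,s)\,ds\Big)r'(W,y)\,dy$$
with $b$ continuous. Approximate $b$ by a step function and interpolate linearly in $t$. This approximates the inner integral uniformly by sums $\sum_ia_i(t)W^{(\tau_i)}(x,y)$, so the term lies in $\mathcal C$. By induction every state lies in $\mathcal C$, and the output lies in $C(\mathcal T)$. ∎

*Proof of Theorem 5.5.* (a) The condition $K\ge n^{1-o(1)}$ is equivalent to $K/K_k\to\infty$ for every finite $k$. It is necessary by Theorem 5.4, since paths realize every finite order. For sufficiency, extend $\Phi\in C(\mathcal T)$ continuously to $\mathbb R^{\mathbb N}$ by Tietze's theorem, and evaluate it at $(\hat{\mathsf t}(T_i))_i$. Each coordinate converges in probability, so the continuous mapping theorem applies.

(b) Let $\Phi$ be continuous and estimable, and let $W,W'$ have equal tree densities. For $0<\epsilon<1$, the positive graphons $(1-\epsilon)W+\epsilon$ and $(1-\epsilon)W'+\epsilon$ also have equal tree densities. Apply Proposition C.3 with $k=\infty$ and a larger $M$. The total variation distance between the two activity matrices tends to zero, so $\Phi$ agrees on these two graphons. Let $\epsilon\to0$ and apply Proposition 3.1.

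(c) Necessity follows from Theorem 5.4 applied to a triangle. Sufficiency follows as in (a), using all motifs with rational times. ∎

*Proof of Corollary 5.6.* The kernel $\Theta$ is a Gaussian kernel composed with a feature map into $\ell^2$, so it is symmetric and positive semi-definite. Convergence follows from Theorem 5.1(a), since the terms after the $i$th contribute at most $2^{-i}$ to the exponent.

A Gaussian kernel composed with a continuous injection of a compact metric space into a separable Hilbert space is universal [10]. The limiting feature map is such an injection on $\mathcal T$. The reproducing kernel Hilbert space of $\Theta_\infty$ is therefore a dense subspace of $C(\mathcal T)$, which is the set of message-passing functionals by Proposition 3.1. ∎
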